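# Unbiased Low-Rank Sampling in Stationary Iterative Methods: Rank Thresholds and Optimal Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent, momentum methods and optimistic gradient methods combine each new matrix–vector product with stored vectors. We ask how small a rank keeps such a method mean-square stable when its matrix is replaced by independent unbiased low-rank samples. For every stationary method with scalar coefficients and one product per step, and every real matrix, we determine the best growth factor over all sampling distributions. Each eigenvalue consumes an explicit fraction of one unit of rank, and no distribution can save rank by mixing eigendirections. The proof rests on a trace inequality obtained by comparing the response of the method at two frequencies. We also decide when the optimum is attained. As consequences, the optimistic gradient method on a nondegenerate bilinear game needs rank above half the dimension at every step size, and the best heavy-ball rate is governed by an effective dimension of the matrix.

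## 1 Introduction

An iterative solver seldom takes the product $Ax_k$ as its next iterate. It scales the product and combines it with earlier iterates and earlier products. If $A\in\mathbb R^{d\times d}$ is replaced at each step by a random low-rank matrix $R_k$ with mean $A$, the sampling error enters these stored vectors and affects many later steps.

For the plain iteration $x_{k+1}=R_kx_k$, Liu (2026) proved that the best mean-square growth factor at rank $r$ is
$$
\max\Big\{\rho(A)^2,\ \frac1r\sum_i|\lambda_i(A)|^2\Big\}. \tag{1.1}
$$
Other methods can behave quite differently. Let $A=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and consider the optimistic gradient method
$$
x_{k+1}=x_k-2\eta R_kx_k+\eta R_{k-1}x_{k-1}.
$$
With $R_k=A$, it converges for $0<\eta<1/\sqrt3$. Now let $R_k$ keep one row of $A$, chosen uniformly, and double it. A small step size makes each sampling error small, yet the method is not mean-square stable for any $\eta$.

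Would another rank-one distribution succeed? In general, fix a method and an integer $1\le r\le d$, and call a law *admissible* if
$$
\mathbb ER=A,\qquad \operatorname{rank}R\le r\ \text{a.s.},\qquad \mathbb E\|R\|_F^2<\infty .
$$
We ask two questions. Is the best growth factor over admissible laws still determined by the eigenvalues of $A$, and if so, how? When does one law attain it?

To answer the first question, perturb one product by a unit error in the scalar problem $A=\lambda$. Let $h_j(\lambda)$ be the resulting change in the vector that is multiplied $j$ steps later, and put
$$
\gamma_c(\lambda)=\sum_{j\ge1}\frac{|h_j(\lambda)|^2}{c^{j}},\qquad
p_c(\lambda)=\frac{|\lambda|^2\gamma_c(\lambda)}{1+|\lambda|^2\gamma_c(\lambda)},\qquad
\mathcal N_c(A)=\sum_{i=1}^dp_c(\lambda_i). \tag{1.2}
$$
Eigenvalues are counted with algebraic multiplicity. Writing $q_{\rm det}$ for the growth factor without sampling, we prove that the optimal factor is
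$$
q_r(A)=\inf\{c>q_{\rm det}:\ \mathcal N_c(A)\le r\}.
$$
A stable law therefore exists exactly when $q_{\rm det}<1$ and $\mathcal N_1(A)<r$. For the plain iteration, $p_c(\lambda)=|\lambda|^2/c$, which gives (1.1). In the example, $\mathcal N_1(A)=1+3\eta^2$, so no rank-one law succeeds.

The main difficulty is the lower bound. Samples need not preserve the eigenspaces of $A$, so their second moments do not split into scalar problems. Nor is it enough that the *mean* dynamics split. We give an iteration with commuting normal matrix coefficients in which the scalar calculation asks for rank above $d/2$, although rank two suffices. For scalar coefficients, we exclude such savings by an inequality for functions of two frequencies.

Equality in this lower bound then answers the second question. Liu's condition on Jordan chains at zero turns out to be the only obstruction for every method, and it applies exactly when the nonzero eigenvalues use up the rank budget.

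## 2 Related work

Benzing et al. (2019) and Barnes et al. (2025) minimized the Frobenius error of one unbiased low-rank sample, and Li et al. (2026) optimized one-step errors of low-rank gradient estimators. The closest work is Liu (2026), which optimizes the asymptotic growth of the plain iteration over all admissible laws. Its Theorems 4.1 and 5.1 give the optimal factor and the attainment criterion for that iteration, and our Theorems 4.2 and 5.1 extend them to every stationary method. We use four of its lemmas, stated in Appendix A.1. Our treatment of zero Jordan chains follows its block decomposition and interleaving construction. Its lower bound comes from Schur's inequality $\|B\|_F^2\ge\sum|\lambda_i(B)|^2$, which our Theorem 4.1 generalizes.

We describe methods as linear feedback systems, following Lessard et al. (2016). Yarotsky and Velikanov (2025) analyzed stochastic gradient methods with an arbitrary number of auxiliary vectors, under a spectral model of the minibatch noise. Stability of minibatch momentum is also studied by Andreyev et al. (2026), Sharma et al. (2026) and Wang et al. (2026). These analyses start from a given sampling mechanism. Hanzely and Richtárik (2019) chose sampling probabilities to improve upper bounds for accelerated coordinate descent. Our condition is exact over all laws of a given rank. To our knowledge, such a condition was previously known only for the plain iteration.

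For games, Chavdarova et al. (2019) exhibited a diagonal problem on which stochastic extragradient diverges when a minibatch holds at most half of the data. Hsieh et al. (2022) gave an example in which multiplicative noise makes the optimistic gradient method diverge, and restored convergence by enlarging the extrapolation step. Corollary 4.3 gives the exact amount of extrapolation that the optimistic method needs, for every nondegenerate bilinear game and the best possible law.

Proposition 3.1 is a form of the mean-square small-gain theorem (Lu and Skelton, 2002; Bamieh and Filo, 2020), and we include its short proof. Lemma A.1 can be read as a contractive-multiplier estimate for a reproducing kernel. It resembles the estimates for extremal functions in Dirichlet-type spaces due to Richter and Sundberg (1992) and Shimorin (2002), although our proof does not use those results.

## 3 Second-moment feedback and sampling

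We first express mean-square growth through a matrix inequality of size $d$. We then read off a lower bound on the rank and a sampling rule.

### 3.1 Stationary methods and their response

A *stationary method* is given by $F\in\mathbb R^{m\times m}$ and $u,v\in\mathbb R^m$. Its state $\xi_k\in\mathbb R^m\otimes\mathbb R^d$ consists of $m$ stored vectors. With $U=u\otimes I_d$ and $V=v\otimes I_d$, one step is
$$
x_k=V^\top\xi_k,\qquad \xi_{k+1}=(F\otimes I_d)\xi_k+UR_kx_k=:L(R_k)\xi_k .
$$
We assume only that $v^\top F^ju\ne0$ for some $j\ge0$, so that a product influences some later input. The plain iteration is $(F,u,v)=(0,1,1)$, and gradient descent is $(1,-\eta,1)$. The class also includes any fixed number of momentum terms and any fixed delay.

For independent $R_k$ with law $\mu$, define
$$
g(\mu)=\lim_{k\to\infty}\Big(\sup_{\|\xi_0\|_2=1}\mathbb E\|\xi_k\|_2^2\Big)^{1/k}.
$$
We call $\mu$ *stable* if $g(\mu)<1$, and we let $q_r(A)$ be the infimum of $g(\mu)$ over admissible laws. Put $F_\lambda=F+\lambda uv^\top$. Triangularizing $A$ shows that
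$$
q_{\rm det}=q_{\rm det}(A):=\rho(L(A))^2=\max_i\rho(F_{\lambda_i})^2 .
$$

The responses in (1.2) are the real polynomials $h_j(\lambda)=v^\top F_\lambda^{j-1}u$. They satisfy $h_j(A)=V^\top L(A)^{j-1}U$, and the first nonzero $h_j$ is a constant. For $c>q_{\rm det}$ and a weight $W\succ0$, we can therefore define the positive definite matrices
$$
P=\Gamma_c(W):=\sum_{j\ge1}c^{-j}h_j(A)^\top Wh_j(A),\qquad Q=W+A^\top PA. \tag{3.1}
$$
The form $P$ measures the total later effect of an error in one product.

**Proposition 3.1 (Feedback criterion).** *Let $\mu$ have mean $A$ and finite second moment. Then $g(\mu)\ge q_{\rm det}$. If $c>g(\mu)$, some $W\succ0$ satisfies*
$$
\mathbb E\big[(R-A)^\top\Gamma_c(W)(R-A)\big]\preceq W. \tag{3.2}
$$
*Conversely, if $c>q_{\rm det}$ and some $W\succ0$ satisfies (3.2), then $g(\mu)\le c$.*

Appendix A.2 contains the proof.

### 3.2 The rank needed for a fixed weight

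By unbiasedness, (3.2) says that $\mathbb E[R^\top PR]\preceq Q$. Apply Liu's rank inequality, fact (F2) of Appendix A.1, to $P^{1/2}RQ^{-1/2}$ and take traces. This gives
$$
\mathbb E\operatorname{rank}R\ \ge\ \operatorname{tr}(Q^{-1}A^\top PA). \tag{3.3}
$$
The weight $W$ depends on the law, so a universal lower bound must control this trace for every $W$.

### 3.3 Choosing the sampling probabilities

Use real Jordan coordinates. Then $A$ is upper block triangular, and each diagonal block $C$ is a real scalar $\lambda$ or a $2\times2$ scaled rotation with eigenvalues $\lambda,\bar\lambda$.

Choose $\pi_1,\dots,\pi_d\in(0,1]$, constant on each block, with $\sum_i\pi_i\le r$. By fact (F3), there is a random set $S$ with $\mathbb P(i\in S)=\pi_i$ and $|S|\le r$ that takes at most $d+1$ values. The *row sampler*
$$
R=\sum_{i\in S}\pi_i^{-1}e_ie_i^\top A
$$
is admissible and upper block triangular.

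On a block $C$ with probability $\pi$, the sample is $D=\pi^{-1}\Pi C$, where $\Pi$ projects onto the selected coordinates. On this block,
$$
\mathbb E[(D-C)^\top(D-C)]=(\pi^{-1}-1)|\lambda|^2I,\qquad \Gamma_c(I)=\gamma_c(\lambda)I.
$$
Thus (3.2) holds for the block with $W=I$ exactly when $\pi\ge p_c(\lambda)$. The diagonal blocks determine the growth factor, by fact (F4). For $c>q_{\rm det}$, we conclude that
$$
\pi_i\ge p_c(\lambda_i)\ \text{ for all }i\quad\Longrightarrow\quad g(\mu)\le c. \tag{3.4}
$$

## 4 The Optimal Growth Factor

We now show that no law uses rank more efficiently than the row sampler.

### 4.1 A spectral lower bound

**Theorem 4.1 (Trace inequality).** *For every stationary method, $A\in\mathbb R^{d\times d}$, $c>q_{\rm det}$ and $W\succ0$, the matrices in (3.1) satisfy*
$$
\operatorname{tr}(Q^{-1}A^\top PA)\ \ge\ \mathcal N_c(A).
$$

Equality holds when $A$ is normal and $W=I$. For the plain iteration, $Q=cP$, and the statement is Schur's inequality for $P^{1/2}AP^{-1/2}$.

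The proof, in Appendices A.3 and A.4, triangularizes $A$ in a $P$-orthonormal basis and shows that
$$
Q_{ii}\le|\lambda_i|^2+1/\gamma_c(\lambda_i).
$$
To obtain this estimate, we evaluate the frequency response of the method at two independent points of the unit circle. A resolvent identity turns the product of the two responses into a difference, whose norm is explicit. Conjugating one scalar factor preserves that norm and exposes four orthogonal components. Bessel's inequality for these components gives the estimate.

Together, Proposition 3.1, inequality (3.3) and Theorem 4.1 show that every law with mean $A$ and finite second moment satisfies
$$
\mathbb E\operatorname{rank}R\ \ge\ \mathcal N_c(A)\qquad\text{for all }c>g(\mu). \tag{4.1}
$$

### 4.2 The optimal factor and the rank threshold

**Theorem 4.2 (Optimal growth of a stationary method).** *For every stationary method, $A\in\mathbb R^{d\times d}$ and integer $1\le r\le d$,*
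$$
q_r(A)=\inf\{c>q_{\rm det}:\ \mathcal N_c(A)\le r\}. \tag{4.2}
$$
*For every $c>q_r(A)$, some admissible law on at most $d+1$ matrices has $g(\mu)\le c$. A stable admissible law exists if and only if*
$$
q_{\rm det}<1\qquad\text{and}\qquad\mathcal N_1(A)<r.
$$

The proof is completed in Appendix A.5. If the method converges without sampling, the least rank that permits stability is $\lfloor\mathcal N_1(A)\rfloor+1$.

The necessary condition also applies to minibatches. In least squares, each data point contributes a rank-one matrix. An unbiased batch of $r$ points therefore gives an admissible law, whatever its importance weights and whatever the dependence within the batch, provided its second moment is finite. By (4.1), it is enough that the *expected* batch size be at most $r$.

### 4.3 Illustration: momentum and optimism

Table 1 lists $p_1(\lambda)$ for four methods. The calculations are in Appendix C.1.

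**Table 1.** Rank consumed by one eigenvalue at the stability boundary. Here $s=\eta\lambda$, $\eta>0$, $0\le\beta<1$ and $\theta>0$. In each row, $\rho(F_\lambda)<1$ exactly when the last expression is less than one.

| Method | Update | Eigenvalue | $p_1(\lambda)$ |
|---|---|---|---|
| Gradient | $x_{k+1}=x_k-\eta R_kx_k$ | $\operatorname{Re}\lambda>0$ | $\dfrac{\lvert s\rvert^2}{2\operatorname{Re}s}$ |
| Heavy ball | $x_{k+1}=x_k-\eta R_kx_k+\beta(x_k-x_{k-1})$ | $\lambda>0$ | $\dfrac{(1+\beta)s}{2(1-\beta^2+\beta s)}$ |
| Nesterov | $x_k=y_k+\beta(y_k-y_{k-1})$, $\ y_{k+1}=x_k-\eta R_kx_k$ | $\lambda>0$ | $\dfrac{s\,[1+\beta+\beta(1+2\beta)s]}{2[1-\beta^2+\beta(1+2\beta)s]}$ |
| Optimistic | $x_{k+1}=x_k-\eta(1+\theta)R_kx_k+\eta\theta R_{k-1}x_{k-1}$ | $\lambda\in i\mathbb R\setminus\{0\}$ | $\dfrac{1+\theta^2(2\theta+1)\lvert s\rvert^2}{2\theta}$ |

In the last row, $p_1(\lambda)$ exceeds $1/(2\theta)$ and tends to this value as $\eta\to0$. Theorem 4.2 therefore gives the following dichotomy.

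**Corollary 4.3 (Bilinear games).** *Let $A=\left(\begin{smallmatrix}0&B\\-B^\top&0\end{smallmatrix}\right)\in\mathbb R^{d\times d}$ with $B$ invertible. The optimistic method has a stable admissible law for some step size if and only if $2\theta r>d$. In particular, the standard choice $\theta=1$ needs $r>d/2$.*

For the heavy ball, we can also optimize the coefficients up to absolute constants.

**Corollary 4.4 (Tuned heavy ball).** *Let $A$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and let $\kappa=\lambda_1/\lambda_d$. Define $\tau\ge0$ and $T$ by*
$$
\sum_{i=1}^d\frac{\lambda_i}{\lambda_i+\tau\lambda_d}=r,\qquad T=\max\{\sqrt\kappa,\tau\}.
$$
*Then*
$$
\frac1{8T}\ \le\ 1-\inf_{\eta>0,\ 0\le\beta<1}q_r(A)\ \le\ \frac8T .
$$

Appendix C.2 gives the proof. Up to constants, the rank needed to keep the accelerated rate $1-\Theta(\kappa^{-1/2})$ is thus the effective dimension $\sum_i\lambda_i/(\lambda_i+\sqrt{\lambda_1\lambda_d})$.

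## 5 When an Optimal Law Exists

### 5.1 An example with relaxation

Take $x_{k+1}=\frac12x_k+\frac12R_kx_k$ with $r=1$. Let $A=\operatorname{diag}(a,J_n(0))$, where $0<|a|<1$ and $J_n(0)$ is a nilpotent Jordan block. Since $\mathcal N_c(A)=p_c(a)<1$, the optimal factor is $q_{\rm det}$.

If $a<0$, then $p_c(a)$ stays away from one as $c\downarrow q_{\rm det}=1/4$. The spare probability can be spent on the rows of $J_n(0)$, so a row sampler is optimal for every $n$. If $a>0$, then $p_c(a)\to1$ and no probability is left. The next theorem shows that an optimal law then exists only for $n\le2$.

### 5.2 The criterion for every method

Write $q=q_r(A)$ and define the monotone limits
$$
\bar p(\lambda)=\lim_{c\downarrow q}p_c(\lambda),\qquad \bar{\mathcal N}=\sum_i\bar p(\lambda_i)\le r .
$$
As in Liu (2026), let $\nu_0(A)$ be the size of the largest Jordan block at zero, or $0$ if $A$ is invertible. Let $b(A)$ be the number of nonzero real eigenvalues plus the number of nonreal conjugate pairs, counted with algebraic multiplicity.

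**Theorem 5.1 (Existence of an optimal law).** *For every stationary method, $A$ and $r$:*

1. *If $\bar{\mathcal N}<r$, some admissible law attains $q_r(A)$.*
2. *If $\bar{\mathcal N}=r$, some admissible law attains $q_r(A)$ if and only if $\nu_0(A)\le b(A)+1$.*

*Whenever an optimal law exists, there is one with finite support.*

Appendix B contains the proof. The method decides whether the rank budget is exhausted, but the permitted chain length does not depend on it. In particular, every invertible matrix has an optimal law for every method.

## 6 Conclusion and Discussion

For a stationary method with scalar coefficients, the rank needed for a given mean-square rate is a sum of contributions from individual eigenvalues. This determines the optimal growth factor, the stability threshold and the existence of an optimal law. The optimal laws use spectral coordinates, so they serve as benchmarks for practical samplers and are not themselves fast algorithms.

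Appendix C.3 shows that two hypotheses cannot be dropped. The formula fails for matrix coefficients, even when they commute with $A$. It also fails for independent laws that vary with time, although such laws do not help the plain iteration. We leave open the optimal rank in these two settings, and for methods such as extragradient that take several different steps in each cycle.

## References

- Andreyev, A., Ananthkumar, A., Walden, M., Poggio, T., and Beneventano, P. Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108, 2026.
- Bamieh, B. and Filo, M. An input–output approach to structured stochastic uncertainty. *IEEE Trans. Automat. Control*, 65, 2020.
- Barnes, L. P., Cameron, S., and Howard, B. On unbiased low-rank approximation with minimum distortion. arXiv preprint, 2025.
- Benzing, F., Gauy, M. M., Mujika, A., Martinsson, A., and Steger, A. Optimal Kronecker-sum approximation of real time recurrent learning. *ICML*, 2019.
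- Chavdarova, T., Gidel, G., Fleuret, F., and Lacoste-Julien, S. Reducing noise in GAN training with variance reduced extragradient. *NeurIPS*, 2019.
- Hanzely, F. and Richtárik, P. Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. *AISTATS*, 2019.
- Hsieh, Y.-G., Antonakopoulos, K., Cevher, V., and Mertikopoulos, P. No-regret learning in games with noisy feedback: Faster rates and adaptivity via learning rate separation. *NeurIPS*, 2022.
- Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26, 2016.
- Li, Z., Ren, T., Zhang, Z., Chen, X., and Peng, Y. Optimal low-rank stochastic gradient estimation for LLM training. arXiv:2603.20632, 2026.
- Liu, K. Unbiased low-rank approximation for repeated matrix–vector multiplication: Stability and optimal sampling. arXiv:2611.00787, 2026.
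- Lu, J. and Skelton, R. E. Mean-square small gain theorem for stochastic control: Discrete-time case. *IEEE Trans. Automat. Control*, 47, 2002.
- Madow, W. G. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 20, 1949.
- Richter, S. and Sundberg, C. Multipliers and invariant subspaces in the Dirichlet space. *J. Operator Theory*, 28, 1992.
- Sharma, N., Gomezjurado Gonzalez, L., Talluri, G., Chandar, S., and Naganuma, H. Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients. arXiv:2610.22623, 2026.
- Shimorin, S. Complete Nevanlinna–Pick property of Dirichlet-type spaces. *J. Funct. Anal.*, 191, 2002.
- Wang, J.-N., Huang, Z., Li, K., Wang, Z., and Wu, L. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.
- Yarotsky, D. and Velikanov, M. SGD with memory: Fundamental properties and stochastic acceleration. *ICLR*, 2025.

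## A Proofs of the main results

We record the tools taken from earlier work and prove the feedback criterion. We then establish the two-frequency inequality and derive Theorems 4.1 and 4.2 from it.

### A.1 Four known facts

The following facts are contained in Lemmas A.1, A.2, A.3 and B.1 of Liu (2026), respectively. The third is the systematic sampling of Madow (1949). All random matrices have finite second moment.

**(F1)** For products of independent copies of a square matrix $X$, the limit defining the mean-square growth factor exists. It is at most $c$ if $\mathbb E[X^\top ZX]\preceq cZ$ for some $Z\succ0$.

**(F2)** If $\mathbb E[Y^\top Y]\preceq I$ and $\Pi$ is the orthogonal projection onto the range of $Y$, then $(\mathbb EY)(\mathbb EY)^\top\preceq\mathbb E\Pi$.

**(F3)** If $\pi_1,\dots,\pi_n\in[0,1]$ have sum at most an integer $r$, there is a random set $S$ with $\mathbb P(i\in S)=\pi_i$ and $|S|\le r$ that takes at most $n+1$ values.

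**(F4)** If $X$ is almost surely upper block triangular in a fixed decomposition, its growth factor is the largest growth factor of its diagonal blocks.

If $R$ is upper block triangular with diagonal blocks $D_j$, then so is $L(R)$ after reordering coordinates, with diagonal blocks $L(D_j)$. Hence (F4) applies to every stationary method. A fixed similarity of $R$ induces one of $L(R)$, so it preserves $g(\mu)$.

### A.2 The feedback criterion

*Proof of Proposition 3.1.* Write $L=L(A)$ and $\Delta=R-A$, so that $L(R)=L+U\Delta V^\top$. Since $\mathbb E\xi_k=L^k\xi_0$, Jensen's inequality gives $g(\mu)\ge q_{\rm det}$. For symmetric $Z$,
$$
\mathbb E[L(R)^\top ZL(R)]=L^\top ZL+V\,\mathbb E[\Delta^\top U^\top ZU\Delta]\,V^\top. \tag{A.1}
$$

Let $c>g(\mu)$, and define $Z\succeq0$ by $\xi_0^\top Z\xi_0=\sum_{k\ge0}c^{-k-1}\mathbb E\|x_k\|_2^2$. Conditioning on the first sample and using (A.1) gives
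$$
cZ=L^\top ZL+VWV^\top,\qquad W:=I+\mathbb E[\Delta^\top U^\top ZU\Delta].
$$
Since $\rho(L)^2<c$, we have $Z=\sum_{k\ge0}c^{-k-1}(L^\top)^kVWV^\top L^k$. Thus $U^\top ZU=\Gamma_c(W)$, and (3.2) follows.

Conversely, assume (3.2) and take $c'>c$. For $\varepsilon>0$, let $Z_\varepsilon\succ0$ solve
$$
c'Z_\varepsilon-L^\top Z_\varepsilon L=VWV^\top+\varepsilon I.
$$
As $\varepsilon\downarrow0$, the matrix $U^\top Z_\varepsilon U$ tends to $\Gamma_{c'}(W)\preceq(c/c')\Gamma_c(W)$. Since $(c/c')W\prec W$, we get $\mathbb E[\Delta^\top U^\top Z_\varepsilon U\Delta]\preceq W$ for small $\varepsilon$. By (A.1) and (F1), $g(\mu)\le c'$. Now let $c'\downarrow c$. ∎

### A.3 The response at two frequencies

Let $\varphi(z)=zv^\top(I-zF)^{-1}u$. This rational function vanishes at zero and is not identically zero. The Sherman–Morrison formula gives
$$
\sum_{j\ge1}h_j(\lambda)z^j=\frac{\varphi(z)}{1-\lambda\varphi(z)}. \tag{A.2}
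$$
This is an identity of power series in $z$ whose coefficients are polynomials in $\lambda$, so we may also substitute $A$ for $\lambda$.

Fix $c>q_{\rm det}$, $W\succ0$ and an eigenvalue $\lambda$ of $A$. Work on $\mathbb C^d$, write $\|x\|_W^2=x^*Wx$, and set
$$
N=A-\lambda I,\qquad K(z)=\sum_{j\ge1}c^{-j/2}h_j(A)z^j,\qquad w(z)=\sum_{j\ge1}c^{-j/2}h_j(\lambda)z^j.
$$
Both functions are analytic near the closed unit disc and vanish at zero. Every value of $K$ is a polynomial in $A$. By (A.2) and the resolvent identity,
$$
K-wI=wNK. \tag{A.3}
$$

Let $\int$ denote the average over the unit circle. Analyticity gives $\int w=0$, $\int K=0$ and $\int wK=0$. Parseval's identity gives
$$
\gamma:=\gamma_c(\lambda)=\int|w|^2>0,\qquad \|y\|_P^2=\int\|Ky\|_W^2 .
$$
Define $M=\int\bar wK$, which is again a polynomial in $A$. Multiplying (A.3) by $\bar w$ and averaging yields
$$
M-\gamma I=N\int|w|^2K. \tag{A.4}
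$$

**Lemma A.1 (Two-frequency inequality).** *The matrix $M$ is invertible, and every $y\in\mathbb C^d$ satisfies*
$$
\gamma\|y\|_P^2\ \ge\ \|My\|_W^2+\|NMy\|_P^2+\gamma^{-1}\|(M-\gamma I)y\|_P^2. \tag{A.5}
$$

*Proof.* Work in the space of square-integrable $\mathbb C^d$-valued functions of two points $z_1,z_2$ of the unit circle, with the $W$-norm on values. Write $w_i=w(z_i)$ and $K_i=K(z_i)$.

By (A.3), $w_1NK_1K_2=(K_1-w_1I)K_2$ and $w_2NK_1K_2=K_1(K_2-w_2I)$. Subtracting gives
$$
(w_1-w_2)NK_1K_2\,y=w_2K_1y-w_1K_2y. \tag{A.6}
$$
Each term on the right has squared norm $\gamma\|y\|_P^2$, and their inner product is $\|My\|_W^2$. Now conjugate the scalar factor on the left, and put
$$
f=(\bar w_1-\bar w_2)NK_1K_2\,y .
$$
This does not change pointwise norms, so
$$
\|f\|^2=2\gamma\|y\|_P^2-2\|My\|_W^2. \tag{A.7}
$$

The scalar functions $1$ and $\bar w/\sqrt\gamma$ are orthonormal. Let $\mathcal P_i$ be the orthogonal projection onto their span, acting in the variable $z_i$. Using $\int K=0$, $\int wK=0$ and (A.4), the averages over $z_1$ are
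$$
\int_{z_1}f=K_2NMy,\qquad \int_{z_1}w_1f=K_2(M-\gamma I)y .
$$
Hence
$$
\mathcal P_1f=K_2NMy+\gamma^{-1}\bar w_1K_2(M-\gamma I)y,
$$
and
$$
\|\mathcal P_1f\|^2=\|NMy\|_P^2+\gamma^{-1}\|(M-\gamma I)y\|_P^2. \tag{A.8}
$$
Exchanging $z_1$ and $z_2$ changes the sign of $f$, so $\|\mathcal P_2f\|=\|\mathcal P_1f\|$.

In the variable $z_2$, the function $\mathcal P_1f$ has only positive Fourier frequencies, while $\mathcal P_2f$ has only nonpositive ones. They are therefore orthogonal, and
$$
0\le\|f-\mathcal P_1f-\mathcal P_2f\|^2=\|f\|^2-2\|\mathcal P_1f\|^2 .
$$
Inserting (A.7) and (A.8) proves (A.5).

It remains to prove invertibility. Each eigenvalue of $M$ has the form $\int\bar wk$, where $k$ is defined like $w$ at an eigenvalue $\lambda+\delta$ of $A$. If $\delta=0$, this number is $\gamma>0$.

Otherwise put $a=\delta w$ and $\tilde a=\delta k$. The scalar form of (A.3) reads $(1-a)(1+\tilde a)=1$, so $\operatorname{Im}\tilde a=\operatorname{Im}a/|1-a|^2$. Since $\int a\tilde a=0$,
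$$
|\delta|^2\operatorname{Re}\int\bar wk=\operatorname{Re}\int(\bar a-a)\tilde a=2\int\frac{(\operatorname{Im}a)^2}{|1-a|^2}.
$$
The last integral is positive, because $\int a^2=0$ gives $\int(\operatorname{Im}a)^2=|\delta|^2\gamma/2>0$. ∎

### A.4 The trace inequality

*Proof of Theorem 4.1.* By Schur's theorem, there is a $P$-orthonormal basis $e_1,\dots,e_d$ of $\mathbb C^d$ in which $A$ is upper triangular, with diagonal $\lambda_1,\dots,\lambda_d$. Let $E_i$ be the span of its first $i$ vectors.

Fix $i$, and use Appendix A.3 with $\lambda=\lambda_i$. Then $NE_i\subseteq E_{i-1}$. The invertible matrix $M$ preserves $E_i$, so $y=M^{-1}e_i$ lies in $E_i$. By (A.4),
$$
e_i-\gamma y=(M-\gamma I)y\in NE_i\subseteq E_{i-1}.
$$
This vector is $P$-orthogonal to $e_i$, and hence
$$
\gamma^2\|y\|_P^2=1+\|(M-\gamma I)y\|_P^2.
$$
Substituting this into (A.5) cancels its last term and leaves
$$
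\|e_i\|_W^2+\|Ne_i\|_P^2\le1/\gamma .
$$
Since $Ne_i\in E_{i-1}$, we also have $\|Ae_i\|_P^2=|\lambda_i|^2+\|Ne_i\|_P^2$. Consequently,
$$
e_i^*Qe_i=\|e_i\|_W^2+\|Ae_i\|_P^2\le|\lambda_i|^2+1/\gamma_c(\lambda_i).
$$

Now write the map $A$ and the forms $P,Q$ in this basis. The trace $\operatorname{tr}(Q^{-1}A^*PA)$ is unchanged, and $P$ becomes the identity. By Cauchy–Schwarz,
$$
\operatorname{tr}(AQ^{-1}A^*)=\sum_i(A^*e_i)^*Q^{-1}(A^*e_i)\ge\sum_i\frac{|\lambda_i|^2}{e_i^*Qe_i}\ge\sum_ip_c(\lambda_i).\qquad∎
$$

### A.5 The optimal factor

*Proof of Theorem 4.2.* On $(q_{\rm det},\infty)$, the function $c\mapsto\mathcal N_c(A)$ is continuous and tends to zero at infinity. It vanishes identically if $A$ is nilpotent and is strictly decreasing otherwise. Let $q$ be the right side of (4.2).

If $\mu$ is admissible and $c>g(\mu)$, then $c>q_{\rm det}$, and (4.1) gives $\mathcal N_c(A)\le r$. Hence $g(\mu)\ge q$.

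If $c>q$, then $\mathcal N_c(A)<r$. Take $\pi_i=p_c(\lambda_i)$ at the nonzero eigenvalues. At the zero eigenvalues, take positive probabilities small enough that the total is at most $r$. By (3.4), the row sampler has $g(\mu)\le c$. This proves (4.2) and the support bound.

Finally, the stated continuity and monotonicity show that $q<1$ exactly when $q_{\rm det}<1$ and $\mathcal N_1(A)<r$. ∎

## B Existence and construction of optimal laws

When $q_r(A)=q_{\rm det}$, the series in (3.1) may diverge at the optimal factor. We therefore analyze equality in (4.1) through a limit $c\downarrow q_r(A)$. After that, the argument follows Appendices B.2 and B.3 of Liu (2026).

### B.1 Equality in the rank bound

**Lemma B.1 (Uniform comparison).** *Fix $A$ and $c_1>q_{\rm det}$. There is a constant $C$ such that the matrices in (3.1) satisfy $Q\preceq CP$ for all $W\succ0$ and $q_{\rm det}<c\le c_1$.*

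*Proof.* Let $\ell$ be the order of the zero of $\varphi$ at the origin. By (A.2), the polynomial $h_{n\ell}$ has degree exactly $n-1$. Thus $h_\ell,h_{2\ell},\dots,h_{d\ell}$ span the polynomials of degree below $d$. Also $\|h_j(A)x\|_W^2\le c_1^j\|x\|_P^2$. It follows that there is a constant $C_0$, independent of $c$ and $W$, with
$$
\|Xx\|_W\le C_0\|x\|_P\quad\text{whenever $X$ is a polynomial in $A$ and }\|X\|_2\le1. \tag{B.1}
$$

For all but finitely many $z$ on the unit circle, (A.2) gives $K=t(I+KA)$ with $t=\varphi(z/\sqrt c)$. Put $\delta=1/(1+2\|A\|_2)$.

If $|t|<\delta$, then $KA=tA(I-tA)^{-1}$ has norm at most one, and (B.1) applies to it. If $|t|\ge\delta$, then $KA=K/t-I$, and (B.1) applies to $I$. In both cases,
$$
\|KAx\|_W\le\delta^{-1}\|Kx\|_W+C_0\|x\|_P .
$$
Taking $L^2$ norms on the circle gives $\|Ax\|_P\le(\delta^{-1}+C_0)\|x\|_P$. Together with $\|x\|_W\le C_0\|x\|_P$, this proves the claim. ∎

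Call a random matrix *irreducible* if no proper nonzero real subspace is almost surely invariant under it.

**Lemma B.2 (Irreducible laws with no spare rank).** *Let $D$ be irreducible, with finite second moment, mean $B$ and growth factor at most $q$ for the given method. If $\mathbb E\operatorname{rank}D=\lim_{c\downarrow q}\mathcal N_c(B)$, then either $B$ is invertible or $D=0$ almost surely.*

*Proof.* Take $c_n\downarrow q$. Proposition 3.1, applied to $D$, gives weights $W_n$ with associated matrices $P_n,Q_n$. Rescale so that $\|P_n\|_2=1$, and pass to a subsequence with $P_n\to P\ne0$. By Lemma B.1,
$$
\mathbb E[D^\top P_nD]\preceq Q_n\preceq CP_n .
$$
In the limit, $\mathbb E[D^\top PD]\preceq CP$, so $\ker P$ is almost surely invariant. Irreducibility gives $P\succ0$.

Let $\Pi_n$ be the orthogonal projection onto the range of $P_n^{1/2}D$, and put $G_n=P_n^{1/2}BQ_n^{-1/2}$. By (F2), the matrix $\mathbb E\Pi_n-G_nG_n^\top$ is positive semidefinite. By Theorem 4.1, its trace is at most $\mathbb E\operatorname{rank}D-\mathcal N_{c_n}(B)$, which tends to zero.

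Let $B^\top y=0$ and put $y_n=P_n^{-1/2}y$. These vectors are bounded and satisfy $G_n^\top y_n=0$, so $\mathbb E\|\Pi_ny_n\|_2^2\to0$. Since $D^\top y=D^\top P_n^{1/2}\Pi_ny_n$,
$$
\mathbb E\|D^\top y\|_2\le\big(\mathbb E\|D\|_2^2\big)^{1/2}\big(\mathbb E\|\Pi_ny_n\|_2^2\big)^{1/2}\longrightarrow0 .
$$
Applying this to a basis of $\ker B^\top$ shows that $\operatorname{range}D\subseteq\operatorname{range}B$ almost surely. The range of $B$ is therefore almost surely invariant, so it is the whole space or zero. ∎

### B.2 Necessity of the chain-length condition

Suppose that $\bar{\mathcal N}=r$ and that an admissible law attains $q=q_r(A)$. Choose a maximal chain of almost surely invariant subspaces. In an adapted basis, $R$ is upper block triangular with irreducible diagonal blocks $D_j$. Let $B_j=\mathbb ED_j$.

By (F4), each block has growth factor at most $q$. Applying (4.1) to each block gives
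$$
r\ge\mathbb E\operatorname{rank}R\ge\sum_j\mathbb E\operatorname{rank}D_j\ge\sum_j\lim_{c\downarrow q}\mathcal N_c(B_j)=\bar{\mathcal N}=r .
$$
Equality holds block by block. By Lemma B.2, each block vanishes almost surely or has an invertible mean. Let $k$ be the number of blocks of the second kind. Each contains a nonzero real eigenvalue or a conjugate pair, so $k\le b(A)$.

Merge each run of consecutive zero blocks into one diagonal block. The $k$ other blocks already have total expected rank $r$. The rank of $R$ is at least the sum of the ranks of its diagonal blocks in this coarser decomposition, so every merged block vanishes almost surely.

Thus $A$ is upper block triangular, with $k$ invertible diagonal blocks and at most $k+1$ zero diagonal blocks. It is annihilated by $z^{k+1}$ times the characteristic polynomials of the invertible blocks. Hence $\nu_0(A)\le k+1\le b(A)+1$.

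### B.3 Constructions with finite support

Note that $\bar p(\lambda)\in(0,1]$ at each nonzero eigenvalue, and that $\bar p(\lambda)\ge p_c(\lambda)$ for all $c>q$.

If $\bar{\mathcal N}<r$, use the row sampler with $\pi_i=\bar p(\lambda_i)$ at the nonzero eigenvalues and small positive probabilities at zero. Then (3.4) holds for every $c>q$, so $g(\mu)=q$.

Now suppose that $\bar{\mathcal N}=r$ and $\nu_0(A)\le b+1$, where $b=b(A)$. We use Liu's interleaving construction with the probabilities $\bar p$. In real Jordan coordinates, let $C_1,\dots,C_b$ be the nonzero diagonal blocks, in their triangular order. Let $d_j\in\{1,2\}$ be the size of $C_j$, and let $\pi_j$ be the value of $\bar p$ at its eigenvalues.

Put the successive coordinates of each zero chain into layers $H_0,H_1,\dots,H_b$, some of which may be empty. The nilpotent part of $A$ is then $\sum_{j=1}^bN_j$, where $N_j$ maps $H_j$ to $H_{j-1}$ and vanishes on the other coordinates.

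By (F3), choose a set $S$ of at most $r$ coordinates from the nonzero blocks, with marginal $\pi_j$ in block $j$. Independently, let $\zeta_j$ be a vector of independent uniform signs supported on $H_j$. With $j=j(i)$ denoting the block that contains coordinate $i$, set
$$
R=\sum_{i\in S}\Big(e_i+\frac{N_j\zeta_j}{d_j\pi_j}\Big)\Big(\frac{A^\top e_i}{\pi_j}+\zeta_j\Big)^{\!\top}.
$$
This law has finite support and rank at most $r$. Coordinate $i$ contributes $e_ie_i^\top A+N_j/d_j$ to the mean, so $\mathbb ER=A$.

Order the blocks as $H_0,C_1,H_1,\dots,C_b,H_b$. In each summand, the left factor is supported on $C_j$ and earlier blocks, and the right factor on $C_j$ and later blocks. Hence $R$ is upper block triangular.

On $C_j$, its diagonal block is that of the row sampler and has growth factor at most $q$. On a nonempty layer, its diagonal block is zero and has growth factor $\rho(F)^2$. This is at most $q_{\rm det}$, because zero is then an eigenvalue of $A$. By (F4), $g(\mu)\le q$, which completes the proof of Theorem 5.1. ∎

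## C Explicit formulas and limits of the theorem

### C.1 The entries of Table 1

For gradient descent, $h_j(\lambda)=-\eta(1-s)^{j-1}$. Hence $p_c(\lambda)=|s|^2/(c-1+2\operatorname{Re}s)$.

The other three methods have $m=2$, with states $(x_k,x_{k-1})$, $(y_k,y_{k-1})$ and $(x_k,R_{k-1}x_{k-1})$, respectively. By (A.2) and the matrix determinant lemma,
$$
1+\lambda\sum_{j\ge1}h_j(\lambda)z^j=\frac{\det(I-zF)}{1-\alpha_1z+\alpha_2z^2},\qquad \alpha_1=\operatorname{tr}F_\lambda,\quad\alpha_2=\det F_\lambda .
$$
Put $\Omega=(1-|\alpha_2|^2)^2-|\alpha_1-\bar\alpha_1\alpha_2|^2$. By the Schur–Cohn test, $\rho(F_\lambda)<1$ exactly when $|\alpha_2|<1$ and $\Omega>0$. In that case, the Yule–Walker equations for the Taylor coefficients $a_n$ of $1/(1-\alpha_1z+\alpha_2z^2)$ give
$$
\sigma_0:=\sum_n|a_n|^2=\frac{1-|\alpha_2|^2}{\Omega},\qquad \sigma_1:=\sum_na_{n+1}\bar a_n=\frac{\alpha_1-\bar\alpha_1\alpha_2}{\Omega}.
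$$

*Heavy ball.* Here $\alpha_1=1+\beta-s$, $\alpha_2=\beta$ and $h_j=-\eta a_{j-1}$. Applying the formula for $\sigma_0$ to $(\alpha_1/\sqrt c,\alpha_2/c)$ gives
$$
\lambda^2\gamma_c(\lambda)=\frac{s^2c(c+\beta)}{(c-\beta)\big((c+\beta)^2-c\alpha_1^2\big)},\qquad
\lambda^2\gamma_1(\lambda)=\frac{(1+\beta)s}{(1-\beta)(2+2\beta-s)}. \tag{C.1}
$$

*Nesterov.* Here $\alpha_1=(1+\beta)(1-s)$, $\alpha_2=\beta(1-s)$ and $h_j=-\eta((1+\beta)a_{j-1}-\beta a_{j-2})$, with $a_{-1}=0$. Thus
$$
\lambda^2\gamma_1(\lambda)=s^2\big[((1+\beta)^2+\beta^2)\sigma_0-2\beta(1+\beta)\sigma_1\big]
=\frac{s\,[1+\beta+\beta(1+2\beta)s]}{(1-\beta+\beta s)(2+2\beta-(1+2\beta)s)} .
$$

*Optimistic.* Here $\alpha_1=1-(1+\theta)s$, $\alpha_2=-\theta s$ and $\det(I-zF)=1-z$. For imaginary $s$,
$$
\Omega=|s|^2\big(2\theta-1-\theta^2(2\theta+1)|s|^2\big),\qquad
1+|\lambda|^2\gamma_1(\lambda)=2\sigma_0-2\operatorname{Re}\sigma_1=\frac{2\theta|s|^2}{\Omega}.
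$$

Substitution into (1.2) gives the table. The Schur–Cohn conditions for these three methods reduce to
$$
s<2+2\beta,\qquad (1+2\beta)s<2+2\beta,\qquad \theta^2(2\theta+1)|s|^2<2\theta-1,
$$
respectively. Each is equivalent to the tabulated expression being less than one.

### C.2 Tuning the heavy ball

*Proof of Corollary 4.4.* Suppose that $q_r(A)\le\varrho^2=1-\delta$ with $0<\varrho<1$. For each eigenvalue, both roots of $z^2-(1+\beta-s)z+\beta$ have modulus at most $\varrho$. Hence $\beta\le\varrho^2$, and the polynomial is nonnegative at $\pm\varrho$. This gives
$$
(1-\varrho)(1-\beta/\varrho)\le s\le(1+\varrho)(1+\beta/\varrho).
$$
Since $\beta/\varrho\le\sqrt\beta\le\varrho$, we obtain
$$
\sqrt\kappa\le\frac{1+\varrho}{1-\varrho}\le\frac4\delta,\qquad \eta\lambda_d\ge(1-\varrho)(1-\sqrt\beta)\ge\frac{\delta(1-\beta)}4.
$$
By (C.1),
$$
\lambda_i^2\gamma_1(\lambda_i)\ge\frac{\eta\lambda_i}{2(1-\beta)}\ge\frac{\delta\lambda_i}{8\lambda_d}.
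$$
Theorem 4.2 now gives $r>\sum_i\lambda_i/(\lambda_i+8\lambda_d/\delta)$, so $\tau<8/\delta$. Therefore $\delta\le8/T$, which is the upper bound.

For the lower bound, take
$$
\varepsilon=\frac1{8T},\qquad c=1-\varepsilon,\qquad\beta=c^2,\qquad\eta=\frac{\varepsilon^2}{\lambda_d}.
$$
Every $s=\eta\lambda_i$ lies in $[(1-c)^2,1]$. Thus $0\le\alpha_1\le2c$, both roots have modulus $c$, and $q_{\rm det}=c^2<c$. With $\omega=\sqrt c\,(1+c)$, formula (C.1) becomes
$$
\lambda_i^2\gamma_c(\lambda_i)=\frac{s^2(1+c)}{\varepsilon(\omega-\alpha_1)(\omega+\alpha_1)} .
$$
Since $c\ge7/8$ and $s\ge\varepsilon^2$,
$$
\omega-\alpha_1=s-\varepsilon^2\Big(1-\frac{\sqrt c}{(1+\sqrt c)^2}\Big)\ge\frac s5 .
$$
Also $\omega+\alpha_1\ge\omega$. Hence $\lambda_i^2\gamma_c(\lambda_i)\le8s/\varepsilon=\lambda_i/(T\lambda_d)$, and
$$
\mathcal N_c(A)\le\sum_i\frac{\lambda_i}{\lambda_i+T\lambda_d}\le r .
$$
By Theorem 4.2, $q_r(A)\le1-1/(8T)$. ∎

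### C.3 Matrix coefficients and time-varying laws

**Matrix coefficients.** Let $d\ge5$, and let $A=e_de_1^\top+\sum_{i<d}e_ie_{i+1}^\top$ be the cyclic shift. Consider
$$
x_{k+1}=-Ax_k+R_kx_k,
$$
where the first term is applied exactly. On the eigenspace of $\lambda$, this is a scalar iteration with $F=-\lambda$ and $u=v=1$, for which $p_1(\lambda)=1/2$. Summing over eigenvalues would predict that stability needs $r>d/2$.

However, take $R=e_de_1^\top+(d-1)e_ie_{i+1}^\top$ with $i$ uniform on $\{1,\dots,d-1\}$. This law has mean $A$ and rank two. Every matrix $R-A$ is strictly upper triangular, so $x_d=0$ on every sample path.

**Time-varying laws.** For the plain iteration, independent laws that change with time cannot improve on (1.1) (Liu, 2026, Appendix C.4). This already fails for gradient descent.

Let $A=I_d$ with $d\ge5$, $\eta=1$ and $r=2$. Then $p_c(1)=1/(1+c)$, so Theorem 4.2 gives $q_2(A)=d/2-1>1$. Now, at step $k$, let $i\equiv k+1\pmod d$ and draw
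$$
R_k=e_ie_i^\top+(d-1)e_je_j^\top,
$$
with $j$ uniform among the indices other than $i$, independently at each step. These samples are unbiased and have rank two. Each matrix $I-R_k$ is diagonal with a zero in position $i$, so again $x_d=0$ on every sample path.
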